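\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Symmetric Designs Near Every Density and\\ Exactly Optimal Private Estimation\\ with Minimum Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric block design with $v$ points and block size $k$ gives a locally differentially private distribution estimator that is exactly optimal at the privacy level $\epsilon=\log(v/k-1)$ and has the fewest possible outputs. The known symmetric designs serve only a thin set of privacy levels. We prove that the densities $k/v$ of symmetric designs are dense in $[0,1]$. For all positive integers $s,t$ whose sum $q$ is an odd prime, we construct symmetric designs with
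\[
v=qm(qstm+s-t),\qquad k=s^2m(qtm+1),\qquad \lambda=s^2m(stm+1)
\]
for infinitely many $m$. Their densities tend to $s/q$, and the ratios of their consecutive sizes tend to one. Consequently, for every fixed privacy level and every large input size, exact optimality and minimum communication hold together after enlarging the input alphabet by a factor $1+o(1)$ and lowering $\epsilon$ by $o(1)$. For a dense $G_\delta$ set of privacy levels, they hold together at infinitely many input sizes with no adjustment. The construction first builds orthogonal matrices from signed subsets of a finite field and then eliminates the signs by quadratic Gauss sums.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{server} that learns a distribution from its clients may also learn facts about each client. Local differential privacy (LDP) limits this leakage by having every client randomize its data before reporting it. For distributions on $v$ symbols, the resulting loss of accuracy is known exactly. The subset selection scheme, which reports a random $k$-subset with $k\approx v/(e^\epsilon+1)$, attains the optimal asymptotic risk, including its leading constant \cite{YB18,YB19}.

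Subset selection has $\binom vk$ possible reports, whereas the lower bound for a consistent scheme is only $v$ \cite{AS19,PNL}. Park, Nam, and Lee \cite{PNL} showed that the blocks of any block design with the same $v$ and $k$ give the same risk. A \emph{symmetric} design has exactly $v$ blocks, so it is optimal in risk and in communication at once. Gentle \cite{Gentle} gave a converse, according to which only symmetric designs achieve both.

The reach of this result depends on which symmetric designs exist. In \cite[Fig.~1]{PNL}, the pairs $(v,\epsilon)$ obtained from several classical families are plotted. For bounded $\epsilon$, they gather along the isolated levels at which $e^\epsilon+1$ is a prime power. The other known families add further levels but leave whole intervals uncovered. This raises the question of whether the gaps are real: is there an interval of privacy levels on which, for large inputs, exact optimality always forces more than the minimum communication?

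In this paper, we show that there is no such interval. For every odd prime $q$ and every $0<s<q$, we construct infinitely many symmetric designs with $k/v\to s/q$. These are designs in the strict sense, with no weights and no error terms. They are numerous enough that the corresponding points $(\log v,\epsilon)$ become dense in every horizontal strip as $v\to\infty$.

The proof has three ideas. First, subsets of $\F_q$ of any size can be arranged in an array whose Fourier transforms are orthogonal, provided that the cells may carry signs. These signs can then be traded for translations of the subsets. Second, a small prescribed part of such an array can hold sets of size $s\pm1$ while the rest holds sets of size $s$. This lets us control the trivial Fourier coefficient, on which translations have no effect. Third, the arrays can be made in enough orders that a graph decomposition theorem fits them together into a full square. An affine-geometry substitution turns that square into a symmetric design.

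Section~\ref{sec:model} states the estimation problem and reviews earlier work. Section~\ref{sec:main} gives the results and the construction. Section~\ref{sec:disc} discusses their limits, and Section~\ref{sec:conc} concludes. Two lemmas on weighing matrices are proved in the Appendix.

\section{Problem Formulation}\label{sec:model}

\subsection{System model}
Write $[v]=\{1,\dots,v\}$. Each of $n$ clients holds an independent sample from an unknown distribution $P$ on $[v]$. It passes the sample through a common channel $Q$ with $b$ outputs, without shared randomness. The channel is \textbf{$\epsilon$-LDP} if $Q(y|x)\le e^\epsilon Q(y|x')$ for all $x,x',y$. The number $b$ is the \textbf{communication cost}.

The server forms an estimate $\hat P_n$ from the reports. For $1\le u\le2$, the asymptotic risk of the scheme is
\[
R_{v,u}(Q,\hat P_n)=\lim_{n\to\infty}n^{u/2}\sup_P\ \mathbb E\sum_{x}|\hat P_{n,x}-P_x|^u .
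\]
Let $M_{v,u,\epsilon}$ be its optimal value under $\epsilon$-LDP. A scheme is \textbf{exactly optimal} if it attains $M_{v,u,\epsilon}$ for all $1\le u\le 2$. By \cite{YB19},
\begin{equation}\label{eq:M}
M_{v,2,\epsilon}=\frac{(v-1)^2}{v(e^\epsilon-1)^2}\ \min_{1\le k\le v-1}\frac{(ke^\epsilon+v-k)^2}{k(v-k)} .
\end{equation}
Let $K^*_{v,\epsilon}$ be the set of minimizing integers $k$. Every unbiased or consistent scheme has $b\ge v$ \cite{AS19,PNL}.

\begin{definition}
A pair $(v,\epsilon)$ is \textbf{attainable} if some exactly optimal $\epsilon$-LDP scheme on $[v]$ has $b=v$.
\end{definition}

\subsection{Related works}
A \textbf{symmetric $(v,k,\lambda)$-design} consists of $v$ points and $v$ blocks of size $k$, with every two points in exactly $\lambda$ blocks. Equivalently, it is a $v\times v$ zero-one matrix $M$ with $MM^T=(k-\lambda)I+\lambda J$, where $J$ is the all-ones matrix \cite{IS}. Its \textbf{density} is $k/v$. The associated mechanism reports a block, giving weight $e^\epsilon$ to the blocks that contain the input and weight $1$ to the others.

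\begin{theorem}[Park, Nam, and Lee \cite{PNL}]\label{thm:PNL}
If a symmetric $(v,k,\lambda)$-design exists and $k\in K^*_{v,\epsilon}$, then $(v,\epsilon)$ is attainable.
\end{theorem}

Hadamard response \cite{ASZ} and projective geometry response \cite{FNNT} come from such designs; see \cite{PS} for an exposition. For arbitrary parameters, Pan \cite{Pan} obtains optimal schemes with at most $\binom v2+1$ outputs. Shorter reports are possible with shared randomness \cite{NPL}, which is a different model.

Known families of symmetric designs are collected in \cite{IS}. Up to complementation, the classical ones have $v/k$ tending to an integer or to infinity. They include the Hadamard and Menon designs, the projective geometries, and the designs of Wallis \cite{Wallis} and McFarland \cite{McF}. Constructions from balanced generalized weighing matrices \cite{Raj,Ionin} add limiting densities such as $(q-1)/(2q)$, which in turn accumulate at the classical values. To our knowledge, the densities of previously known symmetric designs are not dense in any interval.

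Several ingredients below have earlier sources. Lemma~\ref{lem:inflate} extends the affine substitution of \cite{Wallis,McF}. Lemma~\ref{lem:sum} uses a standard array from the theory of orthogonal designs \cite{GS}. Quadratic characters have been used to simulate signs in constructions of generalized Hadamard matrices \cite{Butson,dLD}, and Lemma~\ref{lem:flip} adapts that device to arrays of sets. The rank-one blocks in \eqref{eq:D} follow Kharaghani \cite{Khar}.

\section{Main Results}\label{sec:main}

\subsection{Preliminary: Two existence theorems}
We identify a set of positions in a square array with a bipartite graph on its rows and columns. Copies of a bipartite graph are always embedded with rows going to rows and columns going to columns.

The first tool is a special case of Keevash's theorem on generalized partite decompositions. The host graph below meets the typicality hypothesis of that theorem because its bipartite complement has bounded degree.

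\begin{theorem}[{Keevash \cite[Sec.~7]{K2}, \cite[Sec.~2]{K3}}]\label{thm:K}
Fix a nonempty $f$-regular bipartite graph $F$ and an integer $\Delta\ge0$, and let $R$ be sufficiently large. Let $G$ be obtained from $K_{R,R}$ by deleting a subgraph of maximum degree at most $\Delta$. Suppose that $f$ divides every degree of $G$, and that the number of edges of $F$ divides that of $G$. Then the edges of $G$ can be partitioned into copies of $F$.
\end{theorem}

The second is a weak form of the Waring--Goldbach theorem. The summands equal to $1$ remove the usual congruence and size conditions.

\begin{theorem}[Hua \cite{Hua}]\label{thm:Hua}
For every integer $a\ge1$ there is a $g$ such that each positive integer is a sum of at most $g$ terms, each equal to $1$ or to the $a$th power of a prime.
\end{theorem}

\subsection{Symmetric designs near every density, and the resulting schemes}

\begin{theorem}\label{thm:main}
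Let $s,t$ be positive integers such that $q=s+t$ is an odd prime. There is a positive integer $H_0$ with the following property. If $H$ is a multiple of $H_0$ and a Hadamard matrix of order $H$ exists, then for all sufficiently large $j$ there is a symmetric design with
\begin{equation}\label{eq:par}
v=qm(qstm+s-t),\qquad k=s^2m(qtm+1),\qquad \lambda=s^2m(stm+1),
\end{equation}
where $m=stHq^{j-1}$.
\end{theorem}

\begin{example}
For $s=3$ and $t=8$, the parameters are
\[
\bigl(11m(264m-5),\ 9m(88m+1),\ 9m(24m+1)\bigr).
\]
The densities tend to $3/11$, and the matching privacy levels tend to $\log(8/3)\approx0.98$.
\end{example}

We derive the consequences first, and prove the theorem in the next three subsections.

\begin{corollary}\label{cor:dense}
Let $0<p<1$ and $\delta>0$. For every sufficiently large $v$, there is a symmetric $(v',k,\lambda)$-design with $v\le v'\le(1+\delta)v$ and $|k/v'-p|\le\delta$.
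\end{corollary}
\begin{IEEEproof}
Choose an odd prime $q$ and $0<s<q$ with $|s/q-p|<\delta/2$. Choose $\theta>1$ with $\theta^2<1+\delta$. For each prime $\ell\equiv-1\pmod{4H_0}$, Paley's construction gives a Hadamard matrix of order $\ell+1$. By the prime number theorem in arithmetic progressions, we can fix such orders $H_1<\dots<H_L$ with $H_{i+1}\le\theta H_i$ and $H_L\ge qH_1$.

Theorem~\ref{thm:main} applies to all of these orders once $j$ is large. The resulting values of $m$ meet $[x,\theta x]$ for every large $x$. In \eqref{eq:par}, the number of points is $(1+o(1))q^2stm^2$ and the density tends to $s/q$. The claim follows.
\end{IEEEproof}

\begin{theorem}\label{thm:ldp}
\begin{enumerate}
\item Let $\epsilon,\delta>0$. For every sufficiently large $v$, there is an attainable pair $(v',\epsilon')$ with $v\le v'\le(1+\delta)v$ and $\epsilon-\delta\le\epsilon'\le\epsilon$.
\item The set of $\epsilon$ such that $(v,\epsilon)$ is attainable for infinitely many $v$ contains a dense $G_\delta$ subset of $(0,\infty)$.
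\item For each fixed $\epsilon>0$, as $v\to\infty$ through all integers, there are unbiased $\epsilon$-LDP schemes with $b=(1+o(1))v$ and $R_{v,2}=(1+o(1))M_{v,2,\epsilon}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The fraction minimized in \eqref{eq:M} is at least $4e^\epsilon$, with equality exactly when $ke^\epsilon=v-k$. Thus an integer $0<k<v/2$ is the unique minimizer at $\epsilon=\log(v/k-1)$, and remains so on an open interval around that value. If a symmetric design with these $v$ and $k$ exists, Theorem~\ref{thm:PNL} makes $(v,\epsilon)$ attainable throughout the interval.

For 1), choose $\epsilon_0$ strictly between $\max(0,\epsilon-\delta)$ and $\epsilon$. Apply Corollary~\ref{cor:dense} with $p=1/(e^{\epsilon_0}+1)$ and a small enough tolerance.

For 2), the union of the above intervals over all designs with at least $v_0$ points is open. By Corollary~\ref{cor:dense} it is dense for every $v_0$. Apply Baire's theorem to the intersection over $v_0$.

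For 3), put $p=1/(e^\epsilon+1)$. Take symmetric $(b,k,\lambda)$-designs with $b\ge v$, $b/v\to1$ and $k/b\to p$. Then $\lambda/b\to p^2$. Keep $v$ of the points. By \cite[Sec.~III-D]{PNL}, the truncated design gives an unbiased scheme with
\[
R_{v,2}=\frac{[ke^\epsilon+(v-1)(\lambda e^\epsilon+k-\lambda)]\,[v(b-k)+(v-1)(k-\lambda)(e^\epsilon-1)]}{(k-\lambda)^2(e^\epsilon-1)^2v}.
\]
Hence
\[
\frac{R_{v,2}}v\to\frac{(pe^\epsilon+1-p)^2}{p(1-p)(e^\epsilon-1)^2}=\frac{4e^\epsilon}{(e^\epsilon-1)^2},
\]
which is also the limit of $M_{v,2,\epsilon}/v$.
\end{IEEEproof}

\subsection{Set arrays: A reduction to a tiling problem}
From now on, $q,s,t$ are fixed. Put $\zeta=e^{2\pi\mathrm i/q}$, and for $A\subseteq\F_q$ write $\hat A(c)=\sum_{a\in A}\zeta^{ca}$.

\begin{definition}
A \textbf{set array} $\cA$ is a finite square array in which each cell is either blank or holds a sign and a subset of $\F_q$. The empty set is allowed and is distinct from a blank. The nonblank cells form the \textbf{support}. The array is \textbf{positive} if all its signs are $+$.

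For $c\in\F_q^\times$, let $\cA(c)$ be the complex matrix with entry $\pm\hat A(c)$ at a cell holding $(\pm,A)$, and entry $0$ at a blank. The array has \textbf{norm} $\nu$ if $\cA(c)\cA(c)^*=\nu(c)I$ for all $c\ne0$.
\end{definition}

The matrices are square, so $\cA(c)^*\cA(c)=\nu(c)I$ as well. Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_{c\ne0}|\hat A(c)|^2=|A|(q-|A|).
\end{equation}
Therefore, when $\nu$ is constant, the sets in any one row or column satisfy
\begin{equation}\label{eq:line}
\sum_A|A|(q-|A|)=(q-1)\nu .
\end{equation}

To \textbf{place} an array in $[R]^2$ is to map its rows injectively into $[R]$ and its columns injectively into $[R]$. A \textbf{tiling} is a collection of placed arrays such that each position of $[R]^2$ receives exactly one nonblank cell. Its \textbf{size matrix} records the cardinality of the set at each position.

\begin{lemma}\label{lem:inflate}
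Let $d,R,j$ be positive integers with
\begin{equation}\label{eq:R}
stR+(t-s)d=q^jd^2 .
\end{equation}
Let $D$ be an $R\times R$ integer matrix with $DD^T=d^2I$ and with all row and column sums equal to $d$. Suppose that $[R]^2$ has a tiling by positive arrays of norm $d^2$ whose size matrix is $S=sJ+D$. Then there is a symmetric design with
\[
v=q^jR,\qquad k-\lambda=q^{2j-2}d^2,\qquad \lambda=q^{j-2}(s^2R+2sd).
\]
\end{lemma}
\begin{IEEEproof}
Let $\cA$ be the direct sum of the arrays in the tiling. It has norm $d^2$. For each $i\in[R]$,
\begin{equation}\label{eq:count}
\sum_{i'}S_{ii'}(q-S_{ii'})=\sum_{i'}(s+D_{ii'})(t-D_{ii'})=stR+(t-s)d-d^2=(q^j-1)d^2 .
\end{equation}
By \eqref{eq:line}, exactly $\rho=(q^j-1)/(q-1)$ rows of $\cA$ are placed on row $i$. Assign to these rows $y$ nonzero linear functionals $f_y$ on $\F_q^j$, one from each of the $\rho$ classes of proportional functionals. The same count holds for columns, so we can assign functionals $g_x$ to the columns $x$ of $\cA$ in the same way.

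Define a zero-one matrix $M$ indexed by $[R]\times\F_q^j$ as follows. If the cell $(y,x)$ covers position $(i,i')$ and holds the set $A$, put
\[
M_{(i,z),(i',z')}=\mathbf 1\{g_x(z')-f_y(z)\in A\}
=\frac1q\sum_{c\in\F_q}\hat A(c)\,\zeta^{cf_y(z)}\,\overline{\zeta^{cg_x(z')}} .
\]
On $\{i\}\times\F_q^j$, consider the constant function and the functions $\zeta^{cf_y}$, for $c\ne0$ and $y$ placed on $i$. They are all the additive characters, each occurring once. After scaling by $q^{-j/2}$, they form an orthonormal basis. The same holds on the column side. In these two bases, $M$ becomes
\[
q^{j-1}\Bigl(S\oplus\bigoplus_{c\ne0}\cA(c)\Bigr).
\]
Now $SS^T=d^2I+(s^2R+2sd)J$ and $\cA(c)\cA(c)^*=d^2I$. In the standard basis this reads
\[
MM^T=q^{2j-2}d^2I+q^{j-2}(s^2R+2sd)J,
\]
as required.
\end{IEEEproof}

\subsection{Positive arrays with a prescribed norm}
Norms are easy to add when signs are allowed. Let $\cA^*$ be the transpose of $\cA$ with each set $A$ replaced by $\{-a:a\in A\}$, so that $\cA^*(c)=\cA(c)^*$. Define
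\[
\cA\boxplus\cB=\begin{pmatrix}\cA\otimes I& I\otimes\cB\\ -\,I\otimes\cB^*&\cA^*\otimes I\end{pmatrix}.
\]
Here the zeros of $I$ produce blanks, and the minus sign reverses the signs of the cells.

\begin{lemma}\label{lem:sum}
If $\cA$ and $\cB$ have norms $\nu$ and $\nu'$, then $\cA\boxplus\cB$ has norm $\nu+\nu'$. If their supports are regular of degrees $f$ and $f'$, then its support is regular of degree $f+f'$.

Consequently, for each $0\le a\le q$ there is an array $\cG_a$ of constant norm $a(q-a)$, with $(q-1)$-regular support, all of whose sets have size $a$.
\end{lemma}
\begin{IEEEproof}
Multiply $(\cA\boxplus\cB)(c)$ by its adjoint. The diagonal blocks are $(\nu(c)+\nu'(c))I$. The off-diagonal blocks vanish because $\cA(c)\otimes I$ commutes with $I\otimes\cB(c)$. The claim about degrees is immediate.

For the last claim, fix a set $A$ of size $a$. Each dilate $xA$, $x\in\F_q^\times$, is a $1\times1$ array of norm $|\hat A(xc)|^2$. Combine these $q-1$ arrays by $\boxplus$ and use \eqref{eq:pars}.
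\end{IEEEproof}

Lemma~\ref{lem:inflate} needs positive arrays. Complementing a set would absorb a minus sign, but would also change the size of the set. The next lemma changes signs by translations alone.

\begin{lemma}\label{lem:flip}
Let $\cA$ have norm $\nu$, and let $Y_0$ and $X_0$ be any sets of rows and columns. There is an array of norm $q^2\nu$ obtained by replacing each cell with a $q^2\times q^2$ block, as follows. A blank becomes a blank block. A cell holding $A$ becomes a block filled with translates of $A$. The sign is reversed throughout the block if the cell lies in $Y_0\times X_0$, and is retained otherwise.
\end{lemma}
\begin{IEEEproof}
Let $K=\F_{q^2}$, with quadratic character $\eta$ and trace $\Tr:K\to\F_q$. Counting $0$, the field has $(q^2+1)/2$ squares. This number is not divisible by $q$, so the set of squares is not closed under adding $1$. Hence there is a square $\gamma$, necessarily nonzero, such that $\gamma+1$ is a nonsquare. Put
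\[
a_y=\begin{cases}1&y\in Y_0,\\0&y\notin Y_0,\end{cases}\qquad
b_x=\begin{cases}\gamma&x\in X_0,\\1&x\notin X_0,\end{cases}\qquad
\kappa_{yx}=a_y+b_x .
\]
The elements $1$, $2$ and $\gamma$ are nonzero squares in $K$. Thus $\eta(\kappa_{yx})$ is $-1$ on $Y_0\times X_0$ and $+1$ elsewhere.

Suppose that the cell $(y,x)$ holds $A$, and write $\kappa=\kappa_{yx}$. At position $(z,z')\in K^2$ of its block, put the set
\[
A+\Tr\bigl((z-z')^2/\kappa\bigr),
\]
with the old sign multiplied by $\eta(\kappa)$.

Fix $c\ne0$ and put $\psi(h)=\zeta^{c\Tr h}$. In the new complex matrix, this block is $\cA(c)_{yx}$ times the matrix $\bigl(\eta(\kappa)\psi((z-z')^2/\kappa)\bigr)_{z,z'}$. For each $\xi\in K$, the vector $(\psi(2\xi z))_z$ is an eigenvector of the latter matrix. Its eigenvalue is
\[
\eta(\kappa)\sum_{h}\psi\Bigl(\frac{h^2}\kappa+2\xi h\Bigr)
=\eta(\kappa)\,\psi(-\kappa\xi^2)\sum_h\psi\Bigl(\frac{(h+\kappa\xi)^2}\kappa\Bigr)
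=G\,\psi(-a_y\xi^2)\,\psi(-b_x\xi^2).
\]
Here $G=\sum_h\psi(h^2)$, and we used the Gauss sum identity $\sum_h\psi(h^2/\kappa)=\eta(\kappa)G$. The eigenvectors are orthogonal and do not depend on the cell. So the new matrix is unitarily equivalent to
\[
\bigoplus_{\xi\in K}G\,\diag\bigl(\psi(-a_y\xi^2)\bigr)\,\cA(c)\,\diag\bigl(\psi(-b_x\xi^2)\bigr).
\]
The diagonal factors are unitary and $|G|^2=q^2$, so the norm is $q^2\nu$.
\end{IEEEproof}

The cost of Lemma~\ref{lem:flip} does not depend on the size of $Y_0\times X_0$. We therefore want arrays of arbitrary norm whose signs are constant on a fixed number of rectangles. For $z\in\Z_w$, let $|z|$ be its cyclic distance from $0$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:U}
There is a square sign matrix $\Sigma$, of some order $e$, that depends only on $q$ and has the following property. For every integer $\omega\ge1$ there is a $\beta$ such that, for all sufficiently large $w$, some array $\cU$ of norm $\omega$ indexed by $[e]\times\Z_w$ satisfies:
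\begin{itemize}
\item all its sets are singletons;
\item every nonblank cell $((y,z),(x,z'))$ has sign $\Sigma_{yx}$ and has $|z'-z|\le\beta$.
\end{itemize}
\end{lemma}

We can now build the tiles. The important point is that the graphs $F_\sigma$ do not depend on the norm.

\begin{lemma}\label{lem:tile}
There are a positive integer $\nu_0$ and, for each $\sigma\in\{-1,0,1\}$, a nonempty $f_\sigma$-regular bipartite graph $F_\sigma\subseteq[o_\sigma]^2$, all depending only on $s$ and $t$, with the following property.

For every positive multiple $\nu$ of $\nu_0$ there is a $\beta$ such that, for all sufficiently large $w$, all $\tau\in\Z_w$ and each $\sigma$, there is a positive array of norm $\nu$ indexed by $[o_\sigma]\times\Z_w$. Its nonblank cells are of two kinds:
\begin{enumerate}
\item The \textbf{marked} cells are exactly the cells $((y,z),(x,z))$ with $(y,x)\in F_\sigma$ and $z\in\Z_w$. They hold sets of size $s+\sigma$.
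\item Every other nonblank cell $((y,z),(x,z'))$ holds a set of size $s$, and $z'-z$ is within $\beta$ of $\tau$ or of $-\tau$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\cA$ be the $\boxplus$-sum of $st$ copies of $\cG_{s+\sigma}$. It has norm $st(s+\sigma)(t-\sigma)$, and its support is regular of degree $st(q-1)$.

Take $\cU$ from Lemma~\ref{lem:U}, with $\omega$ to be chosen. Form $\cG_s\otimes\cU$ by multiplying the signs and adding the sets of pairs of nonblank cells. The sets of $\cU$ are singletons, so the resulting sets have size $s$ and the associated matrices are $\cG_s(c)\otimes\cU(c)$. Shift the $\Z_w$-coordinate of every column by $\tau$, and call the result $\cB$. It has norm $st\omega$.

The array $\cA\boxplus\cB$ is indexed by $E_\sigma\times\Z_w$ for a fixed finite set $E_\sigma$. Mark the cells that come from $\cA\otimes I$ and $\cA^*\otimes I$. They form a fixed regular graph on $E_\sigma$, repeated along $z'=z$. The other nonblank cells satisfy 2).

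The sign of a nonblank cell is a function of its two $E_\sigma$-coordinates, and this function does not depend on $\omega$, $w$ or $\tau$. For each negative pair $(y,x)\in E_\sigma^2$, apply Lemma~\ref{lem:flip} once, to the rows lying over $y$ and the columns lying over $x$. The resulting array is positive. Each nonblank cell has become a full $Q_\sigma\times Q_\sigma$ block, where $Q_\sigma$ is a fixed power of $q$. Mark the blocks that come from marked cells. Then 1) and 2) hold, with $o_\sigma=Q_\sigma|E_\sigma|$ and $f_\sigma=Q_\sigma st(q-1)$. The norm is
\[
Q_\sigma st\bigl((s+\sigma)(t-\sigma)+\omega\bigr).
\]
Put $\nu_0=q^2st\,Q_{-1}Q_0Q_1$. If $\nu$ is a positive multiple of $\nu_0$, then $\omega=\nu/(Q_\sigma st)-(s+\sigma)(t-\sigma)$ is a positive integer, and this choice gives norm $\nu$.
\end{IEEEproof}

\subsection{Assembling the design}
We need one more ingredient, also proved in the Appendix.

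\begin{lemma}\label{lem:W}
There is an integer $\beta_0$ such that, for all sufficiently large $w$, some $\{0,\pm1\}$-matrix $W$ indexed by $\Z_w$ satisfies:
\begin{itemize}
\item $WW^T=(st)^4I$, and all row and column sums equal $(st)^2$;
\item $W_{zz'}=0$ whenever $|z'-z|>\beta_0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $H_0$ be a multiple of $2\nu_0\,o_{-1}o_0o_1f_{-1}f_1$. By Theorem~\ref{thm:K}, we may take it so large that, for every positive multiple $H$ of $H_0$, the graph $K_{H/2,H/2}$ decomposes into copies of $F_1$ and also into copies of $F_{-1}$. Fix such an $H$ that is the order of a Hadamard matrix. Put
\[
d=H(st)^2,\qquad \nu=d^2,\qquad w=st(q^jd+s-t),\qquad R=Hw .
\]
Then \eqref{eq:R} holds and $\nu_0$ divides $\nu$. We take $j$ large, and call a quantity \emph{bounded} if it has a bound independent of $j$.

\emph{Step 1: The matrix $D$.}
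Let $h_1,\dots,h_H$ be the columns of a Hadamard matrix, normalized so that $h_1$ is the all-ones vector. Let $W_a$ be the matrix of Lemma~\ref{lem:W} with its columns shifted cyclically by $(2\beta_0+1)a$. For large $w$, the matrices $W_1,\dots,W_H$ have disjoint supports. Identify $[R]$ with $\Z_w\times[H]$ and define
\begin{equation}\label{eq:D}
D=\sum_{a=1}^HW_a\otimes h_ah_a^T .
\end{equation}
Its entries lie in $\{0,\pm1\}$. Orthogonality of the $h_a$ gives
\[
DD^T=(st)^4H\,I\otimes\sum_ah_ah_a^T=d^2I .
\]
Only the term $a=1$ contributes to the row and column sums, which therefore equal $d$.

Regard $D$ as a $w\times w$ array of $H\times H$ blocks. A nonzero block $(z,z')$ has $|z'-z|\le\beta_1$ for a bounded integer $\beta_1$. Such a block equals $\pm h_ah_a^T$, so it splits into four $(H/2)\times(H/2)$ rectangles, on each of which $D$ is constant.

\emph{Step 2: Covering the support of $D$.}
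Fix $\sigma=\pm1$. Decompose each rectangle with value $\sigma$ into copies of $F_\sigma$. Form a bipartite multigraph on two copies of $\Z_w$, with one edge $(z,z')$ for each copy of $F_\sigma$ in block $(z,z')$.

Every row and column of $D$ has sum $d$ and sum of squares $d^2$, so it has exactly $(d^2+\sigma d)/2$ entries equal to $\sigma$. Hence the multigraph is regular, of bounded degree. By K\H{o}nig's theorem it splits into perfect matchings. Number the matchings for both values of $\sigma$ together as $l=1,\dots,L$. The number $L$ is bounded.

Let $\beta$ be an integer given by Lemma~\ref{lem:tile} for the norm $\nu$. Put $\beta_2=\beta+\beta_1$ and $\tau_l=(2\beta_2+1)l$. Matching $l$ specifies a sign $\sigma$, a permutation $\mu$ of $\Z_w$, and a copy of $F_\sigma$ in each block $(z,\mu(z))$. Write the row and column embeddings of this copy as
\[
\phi_z:[o_\sigma]\to\{z\}\times[H],\qquad \phi'_z:[o_\sigma]\to\{\mu(z)\}\times[H].
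\]
Take the array of Lemma~\ref{lem:tile} with parameters $\nu,w,\tau_l,\sigma$. Place its row $(y,z)$ at $\phi_z(y)$ and its column $(x,z)$ at $\phi'_z(x)$. Both maps are injective.

The marked cells cover exactly the copies of $F_\sigma$ in matching $l$. An unmarked nonblank cell lands in a block $(z,\mu(z'))$ whose offset $\mu(z')-z$ is within $\beta_2$ of $\pm\tau_l$. For large $w$, the intervals of radius $\beta_2$ around $0,\pm\tau_1,\dots,\pm\tau_L$ are pairwise disjoint in $\Z_w$. So these cells avoid both the support of $D$ and the cells of the other placed arrays.

After all $L$ arrays are placed, no position is covered twice and the support of $D$ is covered. Every covered position $(i,i')$ holds a set of size $s+D_{ii'}$. Each row and column has a bounded number of covered positions.

\emph{Step 3: Covering the rest.}
Let $\Gamma$ be the bipartite graph of uncovered positions. Put
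\[
N=\frac{(q-1)\nu}{st},\qquad \rho=\frac{q^j-1}{q-1}.
\]
Suppose that $\rho_i$ array rows have been placed on row $i$. Since $D$ vanishes on $\Gamma$, identities \eqref{eq:line} and \eqref{eq:count} give
\[
(q-1)\nu\rho_i+st\deg_\Gamma(i)=(q^j-1)\nu .
\]
Thus $\deg_\Gamma(i)=N(\rho-\rho_i)$. The same argument shows that every column degree is a multiple of $N$. Also, $\Gamma$ has $N(R\rho-\sum_i\rho_i)$ edges.

Each placed array row with parameter $\sigma$ has $f_\sigma$ marked cells. Therefore
\[
\sum_i\rho_i=\sum_{\sigma=\pm1}\frac{\#\{(i,i'):D_{ii'}=\sigma\}}{f_\sigma}.
\]
Each numerator is a multiple of $(H/2)^2$, so $o_0$ divides this sum. It also divides $R$. Hence $\Gamma$ has $No_0T$ edges for an integer $T$.

Fix $w_0$, independent of $j$, so that Lemma~\ref{lem:tile} applies to the norm $\nu$ with $w_0$ and with $w_0+1$ in place of $w$. Taking $\sigma=\tau=0$ gives two positive arrays of norm $\nu$ whose sets all have size $s$. By \eqref{eq:line}, their supports $F'$ and $F''$ are $N$-regular. They have $No_0w_0$ and $No_0(w_0+1)$ edges, respectively.

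Let $a\in\{0,\dots,w_0-1\}$ be the residue of $T$ modulo $w_0$. Remove $a$ edge-disjoint copies of $F''$ from $\Gamma$. This can be done greedily, because $F''$ and $a$ are bounded and the bipartite complement of $\Gamma$ has bounded degree. In the remaining graph, all degrees are multiples of $N$, and the complement still has bounded degree. Its number of edges is $No_0(T-a(w_0+1))$, which is a multiple of $No_0w_0$.

For large $j$, Theorem~\ref{thm:K} decomposes the remaining graph into copies of $F'$. Place the corresponding array on each copy of $F'$ and $F''$. This completes a tiling of $[R]^2$ by positive arrays of norm $d^2$, with size matrix $sJ+D$.

\emph{Step 4: The parameters.}
Apply Lemma~\ref{lem:inflate}. With $m=stHq^{j-1}$ we have $q^{j-1}d=stm$. Hence
\[
v=q^jHw=qm(qstm+s-t),\qquad k-\lambda=(stm)^2,
\]
and
\[
\lambda=\frac{s^2v}{q^2}+\frac{2s^2tm}{q}=\frac{s^2m}{q}(qstm+s+t)=s^2m(stm+1).
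\]
Finally, $k=\lambda+(stm)^2=s^2m(qtm+1)$. This is \eqref{eq:par}.
\end{IEEEproof}

\section{Discussions}\label{sec:disc}

\subsection{Why the parameters must be allowed to move}
A symmetric design satisfies $\lambda(v-1)=k(k-1)$. Since $k$ and $k-1$ are coprime, each maximal prime power dividing $v-1$ divides one of them. A given $v$ therefore admits only $v^{o(1)}$ block sizes. If $v-1$ is a prime power, only $k=1$ and $k=v-1$ remain. So Corollary~\ref{cor:dense} is false with $v'=v$, and some adjustment of the input size is unavoidable for symmetric design schemes.

\subsection{Menon designs and the size of the construction}
Setting $s=t=1$ in \eqref{eq:par} gives $(4m^2,\,2m^2+m,\,m^2+m)$. These are the parameters of Menon designs, which correspond to regular Hadamard matrices. Our designs are a biased analogue: writing $t$ for each incidence and $-s$ for each nonincidence gives a matrix with orthogonal rows. For all positive $s,t,m$ and $q=s+t$, the parameters \eqref{eq:par} have $k-\lambda$ equal to a square, so they pass the Bruck--Ryser--Chowla test. Our proof needs $s+t$ to be an odd prime, and does not settle the other cases.

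Theorem~\ref{thm:main} is an existence result. The constant $H_0$ and the threshold for $j$ are very large, and we have not estimated them. The construction does not supply designs at the input sizes used in practice. Finding the least $m$ for which \eqref{eq:par} is realized remains open.

\section{Conclusion}\label{sec:conc}
We constructed infinitely many symmetric designs with limiting density $s/q$ for every odd prime $q$ and every $0<s<q$. It follows that symmetric designs occur near every density and near every large size. For private distribution estimation, every interval of privacy levels thus contains levels at which exact optimality and minimum communication are achieved together, on arbitrarily large alphabets.

\appendices
\section{Proofs}
Both proofs use the classical weighing matrices of projective geometry \cite{IS,GS}. Let $\ell$ be a prime power and let $a\ge2$. Let $\chi$ be a nontrivial multiplicative character of $\F_\ell$, with $\chi(0)=0$. Fix a nondegenerate bilinear form on $\F_\ell^a$ and one nonzero vector on each line through the origin. The matrix $C=(\chi(\langle y,x\rangle))_{y,x}$, indexed by these vectors, has order $(\ell^a-1)/(\ell-1)$ and satisfies
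\begin{equation}\label{eq:C}
CC^*=\ell^{a-1}I .
\end{equation}
Indeed, each row has $\ell^{a-1}$ nonzero entries. For $y\ne y'$, the product $\chi(\langle y,x\rangle)\overline{\chi(\langle y',x\rangle)}$ is unchanged by nonzero scalings of $x$. Its sum over all $x\in\F_\ell^a$ vanishes, because the two linear forms are independent.

We also use repeatedly that direct sums of matrices of two coprime orders realize every sufficiently large order.

\subsection{Proof of Lemma~\ref{lem:U}}
Let $\pi\ne q$ be a prime and put $\ell=\pi^{q-1}$, so that $q$ divides $\ell-1$. Choose a surjective homomorphism $\varphi$ from $\F_\ell^\times$ to the additive group $\F_q$. In the construction above, put $(+,\{\varphi(\langle y,x\rangle)\})$ in cell $(y,x)$, or a blank if $\langle y,x\rangle=0$. For every $c\ne0$ the character $\zeta^{c\varphi}$ is nontrivial, so \eqref{eq:C} applies.

Taking $a=3$ gives a positive array of singletons with norm $\ell^2$ and order $\ell^2+\ell+1$. The same construction over $\F_{\ell^2}$ with $a=2$ gives norm $\ell^2$ and order $\ell^2+1$. These orders are coprime. Hence positive arrays of singletons with norm $\pi^{2(q-1)}$ exist in every sufficiently large order. The same holds for norm $1$, by a diagonal array, and for norm $0$, by a blank array.

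Apply Theorem~\ref{thm:Hua} with exponent $2(q-1)$. Replace each summand $q^{2(q-1)}$ by that many ones, and pad with zeros. This gives $g=g(q)$ such that every $\omega\ge1$ is a sum $\omega_1+\dots+\omega_g$ of norms of the kinds just constructed.

Given $\omega$, fix $n_0$ so large that positive arrays $\cU_i$ of singletons with norm $\omega_i$ exist in both orders $n_0$ and $n_0+1$, for every $i$. For either order $n'$, the array
\[
(\cdots(\cU_1\boxplus\cU_2)\boxplus\cdots)\boxplus\cU_g
\]
has norm $\omega$ and is indexed by $\{0,1\}^{g-1}\times[n']^g$. All the $\cU_i$ are positive. By induction on $g$, the sign of a nonblank cell is therefore a fixed function $\Sigma$ of its two $\{0,1\}^{g-1}$-coordinates. This function depends only on $g$. Put $e=2^{g-1}$.

Every sufficiently large $w$ is a sum of terms $n_0^g$ and $(n_0+1)^g$. Split $\Z_w$ into intervals of these lengths and take the corresponding direct sum. The result has the required properties, with $\beta=(n_0+1)^g$. \hfill$\blacksquare$

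\subsection{Proof of Lemma~\ref{lem:W}}
Say that a square $\{0,\pm1\}$-matrix $W$ has \emph{type $r$} if $WW^T=r^2I$ and all its row and column sums equal $r$. Types multiply under Kronecker products, and direct sums preserve a common type. We first show that, for each prime $\ell$, type $\ell^2$ occurs in two coprime orders.

For $\ell=2$, the matrix $J-2I$ of order $4$ has type $2$. So does the circulant of order $7$ with first row $(-1,1,1,0,1,0,0)$. Their Kronecker squares have type $4$ and orders $16$ and $49$.

Let $\ell$ be odd, let $a\in\{3,5\}$, and put $K=\F_{\ell^a}$. Let $\eta_K$ and $\eta_\ell$ be the quadratic characters of $K$ and $\F_\ell$. They agree on $\F_\ell$ because $a$ is odd. Hence
\[
W_{yx}=\eta_K(yx)\,\eta_\ell\bigl(\Tr_{K/\F_\ell}(yx)\bigr)
\]
is well defined for $y,x\in K^\times/\F_\ell^\times$. Up to signs of rows and columns, this is the matrix $C$ for the trace form, so $WW^T=\ell^{a-1}I$.

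The entries depend only on $yx$. Thus all row and column sums equal a common number, whose square must be $\ell^{a-1}$. After negation if necessary, $W$ has type $\ell^{(a-1)/2}$. The matrix for $a=5$ and the Kronecker square of the matrix for $a=3$ both have type $\ell^2$. Their orders are
\[
\frac{\ell^5-1}{\ell-1}\qquad\text{and}\qquad\Bigl(\frac{\ell^3-1}{\ell-1}\Bigr)^2,
\]
which are coprime because $\gcd(\ell^5-1,\ell^3-1)=\ell-1$.

So for each prime $\ell$, type $\ell^2$ occurs in every sufficiently large order. Write $st=\ell_1\cdots\ell_g$ as a product of primes, and fix a large $n_0$. Kronecker products give matrices of type $(st)^2$ in the coprime orders $n_0^g$ and $(n_0+1)^g$. Their direct sums give every sufficiently large order $w$, with $\beta_0=(n_0+1)^g$. \hfill$\blacksquare$

\end{document}
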